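# Keeping Pace Online With MapReduce Jobs Takes Inverse Ackermann Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs arrive over time to $K$ identical servers that allow preemption and migration. An algorithm *keeps pace* if, at every time, it has completed at least as many jobs as any schedule with unit speed servers. When each job is a single task, SRPT is known to keep pace at speed $2-1/K$. We show that for MapReduce jobs, the least speed at which an online algorithm keeps pace is $\Theta(\lambda(K))$, where $\lambda$ is the inverse Ackermann function. Our algorithm is deterministic and allows arbitrary precedence constraints within each job. It needs to know the cumulative size and the longest chain of a job on arrival. The lower bound holds for randomized algorithms that see all task sizes, even if they only have to complete a fixed fraction of the optimal number of jobs in expectation. When the arrivals are known in advance, a constant speed suffices.

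## I. Introduction

In systems such as MapReduce [1], a job consists of many tasks that can run side by side, except that its reduce tasks must wait for its last map task. The common job-wise metrics are flow time, completion time and makespan. For a given input, all three are determined by one curve, the number $N(t)$ of jobs completed by time $t$.

When each job is a single task, one algorithm makes this whole curve good. With one server, shortest remaining processing time (SRPT) maximizes $N(t)$ for all $t$ at once [2]. With $K\ge2$ servers, no online algorithm is constant competitive even for flow time [3]. However, Phillips, Stein, Torng and Wein [4] showed that SRPT with servers of speed $2-1/K$ has, at every time, completed at least as many jobs as any unit speed schedule. We call this property **keeping pace**. The flow time of SRPT at higher and lower speeds was later bounded in [5], [6].

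For jobs with many tasks, prior work bounds one aggregate metric at a time. Speed $1+\epsilon$ gives a constant competitive ratio for flow time with speed-up curves [7], MapReduce jobs [8], and jobs given by directed acyclic graphs (DAGs) [9], [10]. Throughput of DAG jobs has been studied when each job announces its deadline [11], and recent bounds for maximum flow time appear in [12]. None of these results shows that an algorithm keeps pace.

The closest work is that of Vaze and Nair [13] on speed scaling with MapReduce constraints. To control the job-wise flow time, they introduce an algorithm called job-SRPT and adapt the argument of [4] to it, for the case when all jobs arrive at time $0$. They observe that the argument breaks down when jobs arrive over time. This suggests a question that, as far as we know, has not been asked:

> Does *any* online algorithm keep pace for MapReduce jobs at a constant speed? If not, what speed is needed?

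The main difficulty is that, with parallel jobs, less work no longer means less time. A job with little work and a long chain of tasks is the best investment for a distant time $t$, but is useless for a near one. An algorithm that keeps pace has to serve all these horizons together, and later arrivals can make its long-term investments worthless.

Let $\lambda(K)$ be the inverse Ackermann function. (The usual letter $\alpha$ denotes the power exponent in speed scaling.) With $K\ge 2$ identical servers, preemption and migration, our contributions are as follows.

1. A deterministic online algorithm keeps pace at speed $O(\lambda(K))$. It allows arbitrary precedence constraints within each job, provided the cumulative size and the longest chain of the job are known on arrival (Theorem 1).
2. Every online algorithm that keeps pace for MapReduce jobs needs speed $\Omega(\lambda(K))$. This remains true if it is randomized, sees all task sizes on arrival, and only has to achieve a fixed positive fraction of the optimal count in expectation (Theorem 2).
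3. If the whole input is known in advance, for instance when all jobs arrive at time $0$, a constant speed suffices (Theorem 3).

Thus the theorem of [4] has no constant speed analogue for MapReduce jobs, and both parallelism and uncertain arrivals are needed for this failure. Theorem 3 does not follow from [13], even when all jobs arrive at time $0$. Appendix B shows that job-SRPT can need speed $\Omega(\sqrt K)$ in that case, so Lemma 1 of the arXiv version of [13] does not hold as stated.

In terms of technique, the algorithm completes a few jobs *before any unit speed schedule could*, and uses this temporary lead to excuse itself from other work. The capacity saved buys a larger lead, and each repetition climbs one level of the Ackermann hierarchy. The lower bound shows that no algorithm climbs substantially faster.

We borrow Graham's list scheduling argument [14] and the analysis of single-task SRPT in [4]. Similar inverse Ackermann recursions occur for range queries [15] and interval chains [16]. The pigeonhole step of the lower bound is a nested form of the finite convergence principle [17].

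## II. System Model

The input is a finite set of jobs. Job $j$ arrives at time $a_j\ge0$ and consists of finitely many tasks of positive size, with acyclic precedence constraints among them. There are no constraints between jobs. In a *MapReduce job*, the only constraints are that every map task precedes every reduce task. An unfinished task is *free* if all its predecessors are complete.

There are $K\ge2$ servers of speed $s$. A server processes one free task at a time, and a task uses at most one server at a time. Preemption and migration are allowed. An online algorithm learns of a job when it arrives.

Let $w_j$ be the cumulative size of the tasks of job $j$, and call $p_j=w_j/K$ its *volume*. Let $L_j$ be the larger of $p_j$ and the largest total size of a chain of tasks in $j$. Thus $p_j\le L_j\le w_j$.

**Definition 1.** Let $N(t)$ be the number of jobs that an algorithm has completed by time $t$. Let $N^o(t)$ be the largest number of jobs that a schedule with $K$ unit speed servers can complete by time $t$. The algorithm *keeps pace* if $N(t)\ge N^o(t)$ for every input and every $t$.

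If an algorithm keeps pace, its $i$-th departure is no later than the $i$-th departure of any unit speed schedule. Hence its job-wise flow time, completion time and makespan are simultaneously at most their unit speed optima.

Our algorithms use only the following evident facts about unit speed schedules.

**Proposition 1.** *If a unit speed schedule completes a set $S$ of jobs by time $t$, then $t-a_j\ge L_j$ for all $j\in S$. Moreover, for every $z>0$, the jobs of $S$ with $a_j\ge t-z$ have total volume at most $z$.*

Logarithms are to base $2$. Define the Ackermann hierarchy by $A_1(n)=2n$ and, for $k\ge2$,
$$A_k(0)=1,\qquad A_k(n)=A_{k-1}(A_k(n-1)).$$
Thus $A_2(n)=2^n$, and $A_3(n)$ is a tower of $n$ twos. The value $A_k(n)$ is strictly increasing in $n$ and nondecreasing in $k$. For integers $x\ge1$, let
$$\lambda_k(x)=\min\{n\ge0:A_k(n)\ge x\},\qquad \lambda(x)=\min\{k:A_k(3)\ge x\}.$$
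Both $\lambda_k(x)$ and $x-\lambda_k(x)$ are nondecreasing in $x$. Directly from the definition, $\lambda_1(x)=\lceil x/2\rceil$ and
$$\lambda_k(x)=1+\lambda_k(\lambda_{k-1}(x))\qquad (k\ge2,\ x\ge2).\tag{1}$$
Since $A_{k+1}(n-1)\ge2^{n-1}\ge n+1$ for $n\ge3$, we also have
$$A_{k+1}(n)\ge A_k(n+1)\qquad(n\ge3).\tag{2}$$

## III. Online Algorithm

Let $k$ be the least power of two with $k\ge\max\{4,\lambda(K)\}$. Then
$$A_k(3)\ge\max\{K,16\}\ge\lceil\log 16K\rceil.\tag{3}$$

A *window* is an interval $[i\ell,(i+1)\ell)$, where $i$ is an integer and $\ell$ is an integer power of $4$, possibly less than $1$. Each window is divided into $2k$ equal *rounds*. The first $k$ rounds are *early* and the rest are *late*. Windows, rounds and halves of rounds are dyadic intervals, so any two of them are nested or disjoint.

Let $I_j(\ell)$ be the window of length $\ell$ that starts in $(a_j+\ell,a_j+2\ell]$. It ends by time $a_j+3\ell$, before $I_j(4\ell)$ starts. Job $j$ is *offered* in turn to the windows $I_j(\ell)$ with
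$$L_j/16<\ell\le w_j,\tag{4}$$
until one of them *admits* it. In particular, a job offered to $I$ satisfies $1/16<|I|/p_j\le K$.

**Definition 2.** For windows $I\subset W$, let $n(W,I)$ be the number of jobs admitted by $W$ in rounds that end no later than the start of $I$. The *lead* of $I$ is
$$x(I)=\max\Bigg\{\frac1{16},\ \ 2^{-8}\sum_{W\supset I,\ |W|\ge16|I|}n(W,I)\sqrt{\frac{|I|}{|W|}}\Bigg\}.\tag{5}$$
The *level* of a volume $p$ in $I$ is
$$\mu(p,I)=\left\lceil\log\frac{|I|}{p\,x(I)}\right\rceil .$$

Informally, $|I|/p$ is the number of jobs of volume $p$ that unit speed servers could complete during $I$. The level compares this number with the share of early completions that is credited to $I$.

**Algorithm:** Each window $I$ decides on admissions as follows.

- At the start of $I$, every offered job with $\mu(p_j,I)\le0$ is *waived*. The other offered jobs form the list of $I$.
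- At the midpoint of each round, consider the jobs admitted in rounds of shorter windows that lie in the first half of this round. A listed job $j$ is *blocked*, and leaves the list, if those of volume at most $p_j$ have total volume at least $50|I|$.
- Immediately afterwards, the list is scanned in nondecreasing order of volume. In round $r$, job $j$ is admitted, and leaves the list, if the volume admitted so far in this round is less than the quota
$$q_r(p_j,I)=\begin{cases}2^{-\lambda_r(\mu(p_j,I))}\,|I|/k^2,& r\le k,\\ 50\,|I|/k,& r>k.\end{cases}\tag{6}$$

The servers are split into two pools.

- The *parallel pool* has $\lceil K/2\rceil$ servers. An admitted job runs there during the second half of the round that admitted it. Jobs with shorter rounds have priority, with ties broken in a fixed order. Each job in turn takes a server for each of its free tasks, as long as servers remain.
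- The *serial pool* has $\lfloor K/2\rfloor\ge K/3$ servers. A job that no window admits joins it at time $a_j'=a_j+3w_j$. This pool runs SRPT. It treats job $j$ as a single task of size $w_j$, executing its tasks one after another in a feasible order.

All decisions are causal. The main result of this section is the following.

**Theorem 1.** *Let the precedence constraints within each job be arbitrary, and let $w_j$ and $L_j$ be revealed at time $a_j$. The above online algorithm keeps pace at speed $s=10^4k=O(\lambda(K))$.*

We first show that the parallel pool completes every admitted job on time. We then show that this is enough to keep pace.

### A. The parallel pool is not overloaded

The next lemma is where the Ackermann hierarchy enters.

**Lemma 1.** *Let job $u$ be admitted by window $I$, and let $t\in I$. For $d\ge0$, let $I_d$ be the window of length $4^d|I|$ that contains $I$. Let $V_d$ be the total volume of the jobs of volume at most $p_u$ that $I_d$ admits in its round containing $t$. Then*
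$$\sum_{d\ge0}\frac{4kV_d}{|I_d|}\le1000k.$$

*Proof.* Write $\mu_d=\mu(p_u,I_d)$. Since $u$ was not waived, $\mu_0\ge1$. By (5), $x(I_d)\ge x(I_{d+1})/2$, and hence $\mu_{d+1}\ge\mu_d+1$.

Call $d$ *active* if $V_d>0$. Its *type* is $r$ if $t$ lies in the early round $r$ of $I_d$, and is $k+1$ if $t$ lies in a late round. Put $D=9+2\log k$. We claim that if $d$ is active and of type $r\ge2$, then
$$\mu_e\le\lambda_{r-1}(\mu_d)-(d-e-D)\qquad\text{for }0\le e\le d-D.\tag{7}$$

To prove this, take a job $v$ counted in $V_d$, and let $\mu'=\mu(p_v,I_d)\ge\mu_d$. Job $v$ was scanned and refused in round $r-1$. That round therefore admitted volume at least $q_{r-1}(p_v,I_d)$ in jobs of volume at most $p_v$. The number of jobs it admitted is at least
$$\frac{2^{-\lambda_{r-1}(\mu')}|I_d|}{k^2p_v}\ \ge\ \frac{2^{\mu'-\lambda_{r-1}(\mu')}x(I_d)}{2k^2}\ \ge\ \frac{2^{\mu_d-\lambda_{r-1}(\mu_d)}x(I_d)}{2k^2}\ \ge\ \frac{2^{-\lambda_{r-1}(\mu_d)}|I_d|}{2k^2p_u}.$$
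Since $4^{d-e}\ge\max\{16,2k\}$, the window $I_e$ lies inside the round of $I_d$ that contains $t$. So these jobs are counted in $x(I_e)$, each with weight $2^{-8-(d-e)}$. Therefore
$$\frac{|I_e|}{p_u\,x(I_e)}\le 2^9k^2\,2^{\lambda_{r-1}(\mu_d)-(d-e)},$$
which is (7).

We now bound the sum. The quota (6) is nondecreasing in the volume. Looking at the last job counted in $V_d$, we get $V_d\le q_r(p_u,I_d)+p_u$ for an active $d$ of type $r$. As $p_u<16|I|$, the terms $p_u$ contribute at most $64k\sum_d4^{-d}<86k$. It remains to add up the quotas.

*Late rounds.* Let $d$ be active and of type $k+1$. For a job $v$ counted in $V_d$, we have $\mu_d\le\mu(p_v,I_d)\le\lceil\log16K\rceil$. Thus $\lambda_k(\mu_d)\le3$ by (3). If $d\ge D+3$, then (7) with $e=0$ gives $\mu_0\le0$, a contradiction. So there are at most $D+3$ such indices, and each quota contributes $200$.

*Early rounds.* An active $d$ of type $r\le k$ contributes $(4/k)2^{-\lambda_r(\mu_d)}$. For $r=1$, the numbers $2^{-\lambda_1(\mu_d)}$ sum to at most $\sum_{\mu\ge1}2^{-\lceil\mu/2\rceil}=2$. For $r\ge2$, let $d$ be active and of type $r$, and let $e\le d-D$. By (7) and (1),
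$$\lambda_r(\mu_e)\le\lambda_r(\lambda_{r-1}(\mu_d))=\lambda_r(\mu_d)-1.$$
Hence, within one residue class modulo $D$, the active indices of type $r$ have distinct values of $\lambda_r(\mu_d)$. The numbers $2^{-\lambda_r(\mu_d)}$ for type $r$ therefore sum to at most $2D$. Over all $k$ early types, the contribution is at most $8D$.

The total is at most $86k+208D+600$. This is less than $1000k$, because $k\ge4$ and $D\le13k/4$. ∎

Lemma 1 controls the smaller jobs in longer windows, and blocking controls the smaller jobs in shorter windows. A second moment argument combines the two.

**Lemma 2.** *For any interval $J$, the jobs admitted in rounds contained in $J$ have total volume at most $2400k|J|$. At speed $10^4k$, every admitted job is completed within the round that admitted it.*

*Proof.* Let $V$ be the total volume in question. For each of these jobs $u$, let $O_u$ be the *first* half of its round, and put $f_u=(p_u/|O_u|)\mathbf 1_{O_u}$. The sum $f=\sum_uf_u$ is supported on $J$ and satisfies $\int f=V$. Also,
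$$\int f^2\le2\sum_u\int f_u\sum_{v:\,p_v\le p_u}f_v.\tag{8}$$

Fix $u$, admitted by $I$, so that $|O_u|=|I|/(4k)$. By Lemma 1, the jobs $v$ from windows at least as long as $I$ contribute at most $1000k\,p_u$ to the integral for $u$.

If $v$ comes from a shorter window and $O_v$ meets $O_u$, then the whole round of $v$ lies in $O_u$. Since $u$ was not blocked, these jobs have total volume less than $50|I|$. They contribute at most $50|I|\,p_u/|O_u|=200k\,p_u$.

Thus $\int f^2\le2400kV$. By the Cauchy–Schwarz inequality, $V^2\le|J|\int f^2$, which proves the first claim.

Now let $u$ be admitted in round $R$. Any job that takes priority over $u$ during $R$ has its round inside $R$. These jobs and $u$ have total work at most $2400kK|R|$. They can therefore fill the parallel pool for a time of at most $4800k|R|/s$.

At every other time in the second half of $R$, all free tasks of $u$ are running, so its longest remaining chain shrinks at rate $s$. By (4), this can last at most $L_u/s<32k|R|/s$. The two durations add up to less than $|R|/2$. ∎

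### B. Counting the completed jobs

The algorithm has the following two properties.

**(C1)** Every admitted job is completed by the end of its window. Every job counted in $n(W,I)$ is completed by the start of $I$.

**(C2)** Suppose $j$ is offered to $I$ and is not admitted by it. Then either (a) $|I|/p_j\le x(I)$, or (b) the windows contained in $I$, including $I$, admit total volume at least $50|I|$ in jobs of volume at most $p_j$.

Property (C1) follows from Lemma 2. In (C2), case (a) holds if $j$ is waived. Case (b) holds if $j$ is blocked, or if it is refused in all $k$ late rounds.

For the serial pool we use the following variant of the result of [4], proved in Appendix A.

**Lemma 3.** *Let SRPT run single-task jobs, with sizes $w_j$ and arrival times $a_j'$, on $K'$ servers of speed $s\ge30$. Let $X$ be a subset of the jobs with $w_j\le t-a'_j$ for all $j\in X$. Suppose that, for every $z>0$, the jobs of $X$ with $a_j'\ge t-z$ have total size at most $12K'z$. Then SRPT completes at least $|X|$ jobs by time $t$.*

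*Proof of Theorem 1.* Fix $t$, and a set $S$ of jobs that some unit speed schedule completes by time $t$. For $j\in S$, let $\ell_j$ be the power of $4$ with
$$4\ell_j\le t-a_j<16\ell_j.$$
By Proposition 1, $\ell_j>L_j/16$. Call $j\in S$

- a *hit* if it is admitted by a window of length at most $\ell_j$;
- *old* if it is not a hit and $\ell_j>w_j$;
- a *miss* otherwise.

A job, whether in $S$ or not, is *spare* if it is admitted, is completed by time $t$, and is not a hit.

Each hit is completed by time $a_j+3\ell_j\le t$. An old job is never admitted, and satisfies $t-a_j'\ge(t-a_j)/4>w_j$. By Proposition 1, the old jobs with $a'_j\ge t-z$ have total size at most $4Kz\le12\lfloor K/2\rfloor z$. So, by Lemma 3, the serial pool completes by time $t$ at least as many jobs as there are old jobs.

Let $\nu$ be the number of spare jobs. It remains to show that there are at most $\nu$ misses.

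A miss $j$ was offered to $I_j(\ell_j)$, which we call its *home*, and was not admitted there. The home starts in $(t-15\ell_j,\ t-2\ell_j]$. In particular, there are at most $13$ homes of each length. We split the misses according to the two cases of (C2).

**Case (a).** Consider these misses with a given home $I$. Since $|I|/p_j>1/16$, the lead $x(I)$ equals the second term in (5). These misses have total volume at most $16|I|$ by Proposition 1, and each has volume at least $|I|/x(I)$. So there are at most $16x(I)$ of them.

Let $i$ be a job counted in a term $n(W,I)$ of $x(I)$. By (C1), it is completed by time $t$. It arrived at most $2|W|$ before the start of $W$, and hence at most $3|W|$ before the start of $I$. Thus
$$t-a_i<3|W|+15|I|<4|W|.$$
If $i\in S$, this gives $\ell_i<|W|$. So $i$ is not a hit, and is therefore spare.

Summed over all homes, the weights that one spare job receives in (5) add up to at most $2^{-8}\cdot13\sum_{d\ge2}2^{-d}$. The number of misses in case (a) is thus at most $16\cdot2^{-8}\cdot6.5\,\nu\le\nu/2$.

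**Case (b).** Fix $p>0$, and suppose that some miss of this case has volume at most $p$. Among such misses choose $j$ with the largest $\ell_j$, and let $I$ be its home. By Proposition 1, all these misses together have volume at most $16|I|$.

The jobs that (C2) provides for $j$ have volume at most $p$ each and at least $50|I|$ in total. They arrive after $t-17|I|$ and are completed by time $t$. At most $17|I|$ of their volume belongs to $S$, so at least $33|I|$ of it is spare.

Hence, for every $p$, the spare jobs of volume at most $p$ have at least twice the total volume of the case (b) misses of volume at most $p$. Any set $Y$ of jobs satisfies
$$|Y|=\int_0^\infty\frac1{p^2}\sum_{j\in Y:\,p_j\le p}p_j\;dp .$$
So there are at most $\nu/2$ misses in case (b).

Adding the two cases gives $N(t)\ge|S|$. ∎

*Discussion:* The serial pool uses the one-server-per-job idea of job-SRPT [13], but only for jobs that have already waited longer than their own cumulative size. The windows handle the period in which parallelism matters. With the power function $P(s)=s^\alpha$, the algorithm spends $O(\lambda(K))^{\alpha-1}$ times the energy of a unit speed schedule, and never has more outstanding jobs than that schedule.

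## IV. Lower Bound

In this section all jobs are MapReduce jobs, and the algorithm sees all task sizes on arrival.

**Theorem 2.** *Let $s$ be a positive integer. Suppose that a possibly randomized online algorithm, with $K$ servers of speed at most $s$, satisfies*
$$\mathbb E\,N(t)\ge2^{-s}N^o(t)$$
*for every input of MapReduce jobs and every $t$. Then $\lambda(K)\le10s+1$.*

In particular, achieving any fixed positive fraction of $N^o(t)$ at all times needs speed $\Omega(\lambda(K))$ as $K\to\infty$.

The adversary releases a large batch of jobs with long chains. While the batch is pending, it keeps the algorithm busy with copies of smaller adversaries. As soon as the algorithm has invested noticeably in the batch, the adversary starts afresh with many more jobs, which makes that investment worthless. We show that the rate of work forced in this way eventually exceeds the capacity of the servers.

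Fix the algorithm. Let $m=2s$ and $h=\lfloor\log K\rfloor$, so that the algorithm works at a total rate of at most $m2^h$. The adversary will look only at expected values, so the input it builds does not depend on the random choices of the algorithm.

**Definition 3.** A *situation* $(\sigma,a,T,Z)$ consists of an input $\sigma$ whose arrivals are no later than $a$, a duration $T>0$, and a power of two $Z\ge1$. It must have the following property: however $\sigma$ is extended by jobs arriving in $[a,a+T)$, the expected number of jobs of $\sigma$ completed by time $a+T$ is at most $Z$.

An integer $M\in[0,h]$ *forces rate $g$* if, in every situation with $2^MZ\le2^h$, one can add at most $(2^M-1)Z$ jobs arriving in $[a,a+T)$ so that the expected work done on the added jobs by time $a+T$ is at least $g\,2^hT$.

Let $\gamma(M)$ be the supremum of the rates that $M$ forces.

Clearly $\gamma$ is nonnegative and nondecreasing. The situation $(\emptyset,0,1,1)$ shows that $\gamma(M)\le m$. Put $\varepsilon(M)=2^{-mM}$.

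**Lemma 4.** *Let $M_1\ge\dots\ge M_{m+1}\ge3m$ be integers with $M_1^5\le h$. Then*
$$\gamma(M_1^5)\ge\min_{1\le r\le m}\big(\gamma(M_r)+\varepsilon(M_{r+1})\big).$$

*Proof.* Fix $\xi>0$ and let $g_r=\gamma(M_r)-\xi$. Then $M_r$ forces rate $g_r$, and $g_1\ge\dots\ge g_m$.

*One attempt.* Take a situation $(\sigma,a,T,Z)$ with $2^{M_1^2}Z\le2^h$. For $1\le r\le m$, define
$$Z_1=Z,\qquad Z_{r+1}=2^{M_r+1}Z_r,\qquad n=2^sZ_{m+1},\qquad\delta_r=\frac{Z_{r+1}}{4n}.$$
Every $M_i$ is at least $3m\ge s+m+2$. This gives
$$2n\le2^{M_1^2}Z,\qquad \delta_r=2^{-s-2-\sum_{i=r+1}^m(M_i+1)}\ge2\varepsilon(M_{r+1}).\tag{9}$$
In particular, $n$ is a power of two that divides $2^h$.

At time $a$, release a *batch* of $n$ jobs. Each has $2^h/n$ map tasks and $2^h/n$ reduce tasks, all of size $T/2$. Unit speed servers can complete the whole batch by time $a+T$.

Let $t_r=a+rT/m$, and let $y_r2^hT$ be the expected work done on the batch by time $t_r$. Since the algorithm is online, $y_r$ does not depend on arrivals at or after $t_r$.

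A reduce task of the batch takes time at least $T/(2s)=T/m$. So a batch job that is completed by $t_{r+1}$ has finished its map tasks, which are half of its work, by $t_r$. Hence
$$\mathbb E[\text{number of batch jobs completed by }t_{r+1}]\le2ny_r.\tag{10}$$

We proceed in steps $r=1,\dots,m$. We maintain that the input built before step $r$, together with $t_{r-1}$, $T/m$ and $Z_r$, is a situation. This holds for $r=1$ by (10), since $y_0=0$.

In step $r$, add at most $(2^{M_r}-1)Z_r$ jobs that force rate $g_r$ during $[t_{r-1},t_r)$. By induction on $r$,
$$Z+(\text{number of jobs added in steps }1,\dots,r)\le2^{M_r}Z_r=Z_{r+1}/2.\tag{11}$$
If $y_r\ge\delta_r$, the attempt stops at time $t_r$. Otherwise $2ny_r<Z_{r+1}/2$, and for $r<m$, (10) and (11) give the situation needed for step $r+1$.

The attempt stops at step $m$ at the latest. Indeed, $N^o(t_m)\ge n$, so $\mathbb E\,N(t_m)\ge Z_{m+1}$. By (11), at least $Z_{m+1}/2$ batch jobs are completed in expectation. Thus $y_m\ge Z_{m+1}/(2n)>\delta_m$.

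Suppose the attempt stops at step $r$. The expected work done by then on the jobs it released, divided by $2^h$, is at least
$$\frac Tm\sum_{i\le r}g_i+\delta_rT\ \ge\ (g_r+\delta_r)(t_r-a).$$
So an attempt lasts at least $T/m$, and over its duration it extracts work at rate at least
$$g^*=\min_r(g_r+\delta_r)\le m+1.$$
By (9) and (11), it releases at most $(2^{M_1^2}-1)Z$ jobs, including the batch. If $r<m$, the remaining interval $[t_r,a+T)$ therefore gives a new situation, with $Z$ replaced by $2^{M_1^2}Z$.

*Repeating.* Now take any situation with $2^{M_1^5}Z\le2^h$. Make $M_1^3$ attempts in succession, each on all of the remaining time, and stop earlier if no time remains. This releases at most $(2^{M_1^5}-1)Z$ jobs. The unused fraction of $T$ is at most
$$(1-1/m)^{M_1^3}\le e^{-9mM_1}\le\varepsilon(M_1)/(m+1).$$
Hence $M_1^5$ forces rate $g^*-\varepsilon(M_1)$. By (9), this is at least $\min_r(g_r+\varepsilon(M_{r+1}))$. Letting $\xi\to0$ completes the proof. ∎

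The next lemma uses only the fact that $\gamma$ is nondecreasing with values in $[0,m]$.

**Lemma 5.** *Let $0\le r\le m$, and let $M\ge3m$ be an integer with $A_{2r+3}(M)\le h$. Then there are integers $M_1\ge\dots\ge M_{r+1}=M$ such that $M_1^5\le A_{2r+3}(M)$ and*
$$\gamma(M_1^5)<\gamma(M_i)+\varepsilon(M_{i+1})\qquad\text{for }1\le i\le r.$$

*Proof.* We use induction on $r$. Note that $M\ge6$. For $r=0$, we only need $M^5\le A_3(M)$, which holds.

For $r\ge1$, let $q=m2^{mM}+1$, $B_0=M$ and $B_{i+1}=A_{2r+1}(B_i)$. We have $M\le A_{2r+2}(M)$ and $q+M\le2^{M^2}\le A_3(M-1)$. Therefore
$$B_q\le A_{2r+2}(q+M)\le A_{2r+2}(A_{2r+3}(M-1))=A_{2r+3}(M)\le h.$$
Since $q\,\varepsilon(M)>m$, some $i<q$ satisfies $\gamma(B_{i+1})<\gamma(B_i)+\varepsilon(M)$.

Apply the induction hypothesis with $r-1$ and $B_i$. It gives $M_1\ge\dots\ge M_r=B_i$ that satisfy the first $r-1$ inequalities, with $M_1^5\le A_{2r+1}(B_i)=B_{i+1}\le B_q$. The last inequality follows from
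$$\gamma(M_1^5)\le\gamma(B_{i+1})<\gamma(M_r)+\varepsilon(M).\qquad∎$$

*Proof of Theorem 2.* If $A_{2m+3}(3m)\le h$, then Lemma 5 with $r=m$ and $M=3m$ contradicts Lemma 4. Hence $h+1\le A_{2m+3}(3m)$. Using (2) repeatedly in the last step,
$$K<2^{h+1}\le A_{2m+3}(3m+1)\le A_{5m+1}(3).$$
Thus $\lambda(K)\le5m+1=10s+1$. ∎

*Discussion:* Both bounds have the same source. At speed $s$, an algorithm can invest in a batch and collect the resulting completions $\Theta(s)$ times before a unit speed schedule completes any job of that batch. Each repetition is worth a constant number of levels of the Ackermann hierarchy. Theorem 2 concerns the whole curve $N(t)$. It does not exclude matching a single metric, such as the flow time, at a constant speed.

## V. Offline Case

In Section III, a window has to watch the shorter windows before it invests. If the input is known in advance, it can invest first, and one round is enough.

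**Theorem 3.** *For every input with arbitrary precedence constraints within each job, there is a single offline schedule of speed $3200$ with $N(t)\ge N^o(t)$ for all $t$.*

**Algorithm:** Keep the windows, the offers (4) and the serial pool. An admitted job now runs in the *first* half of its window, with priority to shorter windows. Let $n(W,I)$ be the number of jobs admitted by $W$ if $I$ lies in the second half of $W$, and let it be $0$ otherwise. Define $x(I)$ by (5).

Consider the jobs one at a time, in nondecreasing order of volume. Admit each job to the first of its windows for which neither condition of (C2) holds. Both conditions are evaluated on the jobs admitted so far.

*Proof of Theorem 3.* Either condition of (C2) remains true as more jobs are admitted, so (C2) holds at the end. The counting in the proof of Theorem 1 used only (C1), (C2) and $s\ge30$. It therefore suffices to show that every admitted job is completed in the first half of its window.

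We repeat the proof of Lemma 2 for the jobs whose windows lie in an interval $J$. Now $O_u$ is the *second* half of the window of $u$. The inner sum in (8) runs over $u$ and the jobs $v$ considered before $u$.

Fix $u$, admitted by $I$, and define $I_d$ as before. There are three contributions to the integral for $u$.

- The jobs $v$ admitted by windows inside $I$, including $I$, have total volume less than $50|I|+p_u<66|I|$. They contribute at most $132p_u$.
- For the same reason, $I_1$ admits total volume less than $66|I_1|$. It contributes at most $132p_u$.
- For $d\ge2$, the window $I_d$ contributes only if its second half contains $I$. For such $d$, let $V_d$ be the volume it admitted before $u$ was considered. At that point $n(I_d,I)\ge V_d/p_u$. Since condition (a) failed for $u$, we have $\sum_d2^{-d}V_d<2^8|I|$. These windows contribute $p_u\sum_d2V_d/(4^d|I|)\le128p_u$.

Hence $\int f^2\le784V$, and so $V\le784|J|$.

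Take $J=I$ and apply the list scheduling argument of Lemma 2. Job $u$ is completed within time $(1568+16)|I|/s<|I|/2$ of the start of $I$. ∎

## VI. Conclusions

For single-task jobs, a speed below $2$ lets an online algorithm complete, at every time, as many jobs as any unit speed schedule. For MapReduce jobs no constant speed does so, and the right order is the inverse Ackermann function of the number of servers. Arbitrary precedence constraints within jobs need no higher order of speed, and knowledge of the arrivals brings the speed back to a constant.

We have not optimized the constants, and the bounds are asymptotic in $K$. The best speed for practical values of $K$, and the best offline constant, remain open.

## Appendix A: Proof of Lemma 3

Both steps follow [4].

First suppose that the input is $X$ alone, and that some $j\in X$ is unfinished at time $t$. Call a time *full* if all $K'$ servers are working. At any other time, every outstanding job is being served.

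Since $w_j/s\le(t-a_j')/2$, at least half of $[a'_j,t]$ is full. Let $\tau<t$ be the least real number, possibly negative, such that at least half of $[\tau,t]$ is full. The schedule is piecewise constant, and by minimality the times just before $\tau$ are not full. So fewer than $K'$ of the jobs that arrived before $\tau$ are outstanding at $\tau$.

Let $i$ be such a job. Again by minimality, less than half of $[a_i',\tau]$ is full. Hence $i$ has received at least $\tau-a_i'$ work, and has at most $t-\tau$ left.

The work available in $[\tau,t]$ is therefore at most $13K'(t-\tau)$. But the work done there is at least $sK'(t-\tau)/2\ge15K'(t-\tau)$, a contradiction. Thus SRPT completes all of $X$ by time $t$.

Next we compare this run with the run on all the jobs. In each run, list the remaining sizes of the jobs that have arrived in nondecreasing order, counting a completed job as $0$. Let $(b_i')$ be the list for $X$ and $(b_i)$ the list for all the jobs. We claim that $b_i\le b_i'$ at all times, for every index of the shorter list.

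An arrival inserts the same entry into both lists, or an entry into $(b_i)$ only. Either change preserves the claim. Between arrivals, the first $K'$ positive entries of each list decrease at rate $s$. If $b_i=b_i'>0$ and $b_i'$ is decreasing, then so is $b_i$, because $(b_i)$ has at least as many zeros. This proves the claim.

At time $t$, the list $(b_i)$ therefore has at least $|X|$ zeros. ∎

## Appendix B: Job-SRPT With All Jobs at Time 0

When fewer than $K$ jobs are outstanding, job-SRPT [13] gives each job one server for its shortest free task. It gives the other servers to the shortest remaining free tasks.

Let $K=n^2$ with $n\ge2$. At time $0$, release the following jobs:

- $n$ small jobs, each with $K$ map tasks and $K$ reduce tasks of size $1$;
- one large job with $2K(K-n)$ map tasks and as many reduce tasks, all of size $1/2$.

Job-SRPT gives one server to each small job and $K-n$ servers to the large job throughout. At speed $s$, all jobs finish at time $2K/s$, so the flow time is $2K(n+1)/s$.

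A unit speed schedule that runs the jobs one after another, with the small jobs first, completes them at times $2,4,\dots,2n$ and $2K$. Its flow time is $n(n+1)+2K\le4K$.

Job-SRPT therefore needs speed at least $(\sqrt K+1)/2$ to match the unit speed flow time, and hence also to keep pace.
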